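# THE CAUSE OF NONEXISTENCE IN THE TOTAL LEAST SQUARES PROBLEM $AX\approx B$: A STRUCTURE THEOREM FOR ALMOST ALL SCALINGS OF THE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Paige and Strakoš, a core problem with one right-hand side has a unique total least squares (TLS) solution. For $d>1$ right-hand sides this is known to be false. We show how the theorem is recovered when the columns of $B$ are scaled independently. Every irreducible core problem has a unique TLS solution for almost all such scalings. For any incompatible problem and almost every scaling, either the TLS solution exists and is unique, or the problem splits into two independent subproblems whose singular values are in a conflicting order, and no solution exists.

This alternative is stable, uniformly in the size of $A$. For normalized data and all scalings in $(0,1]^d$ outside a set of measure $\varepsilon$, the scaled problem either lies within $\varepsilon$ of such a split problem, or has its solution norm and inverse singular value gap bounded by a constant depending only on $d$ and $\varepsilon$. The constant is not explicit. An example shows that one common scaling factor does not suffice.

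**Key words.** total least squares (TLS), multiple right-hand sides, core problem, scaled TLS, existence of solutions, conditioning.

**AMS subject classifications.** 15A18, 15A24, 47A55, 65F20, 65F35.

## 1. Introduction

We consider the approximation problem

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad B=[b_1,\dots,b_d]\in\mathbb R^{m\times d},\tag{1.1}$$

in the *total least squares (TLS)* sense,

$$\min_{X,E,G}\ \|[G|E]\|_F\qquad\text{subject to}\qquad (A+E)X=B+G.\tag{1.2}$$

The problem is *incompatible* if $\mathcal R(B)\not\subset\mathcal R(A)$. The minimum in (1.2) need not be attained [4, 15].

For $d=1$ the reason is understood. Paige and Strakoš [12] transform $[b|A]$ orthogonally into the direct sum of a minimal *core problem* $[b_1|A_{11}]$ and a block $A_{22}$ unrelated to $b$. The core problem always has a unique TLS solution. An incompatible problem is unsolvable exactly when $\sigma_{\min}(A_{22})<\sigma_{\min}([b_1|A_{11}])$. Nonexistence thus has a single cause: the data split, and the singular values of the parts are in the wrong order.

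For $d>1$, Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel [5] divided all problems into four sets $\mathscr F_1,\mathscr F_2,\mathscr F_3,\mathscr S$ according to the ranks of certain blocks of singular vectors of $[B|A]$. A solution exists precisely in $\mathscr F_1\cup\mathscr F_2$. They observed that different right-hand sides can now interact with different parts of $A$, and they proposed extending the core reduction to clarify the situation.

The reduction was extended in [7], but the solvability theorem did not extend with it. Unsolvable core problems were constructed in [6] by composing smaller ones. Core problems occur in all four sets [8], where *irreducible* ones, which are not compositions, are also discussed. Recent work [18] addresses the decomposition into irreducible parts. To our knowledge, no counterpart of the Paige–Strakoš solvability theorem has been obtained for $d>1$.

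We obtain one by keeping the data fixed and varying the units of the right-hand sides. Put

$$M\equiv[B|A],\qquad M(\gamma)\equiv[B\Gamma|A],\qquad \Gamma=\operatorname{diag}(\gamma),\quad\gamma\in(0,\infty)^d.\tag{1.3}$$

Solving the TLS problem for $M(\gamma)$ amounts to giving the $i$th column of $G$ the weight $\gamma_i$. For $d=1$ this is the scaled TLS problem of [11]. We call a problem *obstructed* if it splits into two independent subproblems such that a singular value to be discarded in one exceeds a singular value to be kept in the other (Definition 2.2). The main results are the following.

- Every irreducible core problem has a unique TLS solution for almost every $\gamma$ (Corollary 3.3).
- For every incompatible problem and almost every $\gamma$, the problem $M(\gamma)$ is either uniquely solvable or obstructed (Theorem 4.1).
- If $\|M\|\le1$, then for all $\gamma\in(0,1]^d$ outside a set of measure $\varepsilon$, the problem $M(\gamma)$ is either within $\varepsilon$ of an obstructed problem, or its condition measure (2.1) is bounded in terms of $d$ and $\varepsilon$ alone (Theorem 5.1).

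No genericity is assumed of $A$ or $B$, and only $d$ numbers vary, however large $A$ is. The third result concerns nearly unsolvable problems as well, so it has content for inexact data.

Lemma 3.1 below is related to results on simple spectra of Anderson-type operators [9, 14] and on decentralized control [3]. We prove it directly. The main further steps are an analytic continuation in one weight at a time, starting from the least squares limit, and a compactness argument in Hilbert space.

Section 2 fixes the notation. Section 3 treats problems that do not split, and Section 4 treats general data. Section 5 proves the uniform bound. Section 6 shows that a common scaling factor is insufficient. Section 7 relates the results to the classical TLS algorithm, and Section 8 concludes.

## 2. Preliminaries

Let $n,d\ge1$ in (1.1). After appending zero rows, assume $m\ge n+d$. The symbol $\|\cdot\|$ denotes the 2-norm, and "almost every" and "null" refer to Lebesgue measure.

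We work with the Gram matrix $C=M^TM$ on $\mathbb R^d\oplus\mathbb R^n$. The *head* of a vector $(y,w)$ is $y\in\mathbb R^d$, and $e_1,\dots,e_d$ are the first $d$ coordinate vectors. Singular values $\sigma_j$ of $M$ are ordered decreasingly and eigenvalues $\lambda_j$ increasingly, so that

$$\lambda_d(C)=\sigma_{n+1}^2,\qquad\lambda_{d+1}(C)=\sigma_n^2.$$

The spectral subspaces of $C$ are written $\mathcal E_{<\theta}$, $\mathcal E_{\le\theta}$, and $\mathcal E_{>\theta}$. The following is a subspace form of the solvability criterion in [5].

**Lemma 2.1.** *Let $\tau=\lambda_d(C)$ and $\mathcal N_X=\{(-y,Xy):y\in\mathbb R^d\}$. Then $X$ is a TLS solution if and only if $\mathcal E_{<\tau}\subset\mathcal N_X\subset\mathcal E_{\le\tau}$.*

*Proof.* For fixed $X$ the smallest correction is $-MP$, where $P$ is the orthogonal projector onto $\mathcal N_X$. Its squared Frobenius norm is $\operatorname{tr}(CP)$. If $v_j$ are orthonormal eigenvectors of $C$, then every orthogonal projector $P$ of rank $d$ satisfies

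$$\operatorname{tr}(CP)-\sum_{j\le d}\lambda_j=\sum_{\lambda_j>\tau}(\lambda_j-\tau)\|Pv_j\|^2+\sum_{\lambda_j<\tau}(\tau-\lambda_j)(1-\|Pv_j\|^2).$$

The spaces $\mathcal N_X$ are dense among the $d$-dimensional subspaces. Hence $X$ is optimal exactly when both sums on the right vanish. □

We call $M$, and also $C$, *regular* if $\lambda_d<\lambda_{d+1}$ and the matrix $V_{12}\in\mathbb R^{d\times d}$ of heads of $v_1,\dots,v_d$ is nonsingular. A regular problem has a unique TLS solution $X$, and $I+X^TX=(V_{12}V_{12}^T)^{-1}$. We measure its conditioning by

$$\kappa(M)\equiv\frac{\|V_{12}^{-1}\|}{\sigma_n-\sigma_{n+1}}=\frac{(1+\|X\|^2)^{1/2}}{\sigma_n-\sigma_{n+1}},\tag{2.1}$$

and put $\kappa(M)=\infty$ if $M$ is not regular. The function $1/\kappa$ is continuous. The set $\mathscr S$ of [5] consists of the problems for which the heads of the vectors in $\mathcal E_{\le\tau}$ do not span $\mathbb R^d$.

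A *splitting* is an orthogonal decomposition $\mathbb R^{d+n}=\mathcal L_1\oplus\mathcal L_2$ into invariant subspaces of $C$ such that each of $e_1,\dots,e_d$ lies in $\mathcal L_1$ or in $\mathcal L_2$. Let $d_i$ be the number of these vectors in $\mathcal L_i$, and let $n_i=\dim\mathcal L_i-d_i$. Equivalently, a permutation of the columns of $B$, together with orthogonal transformations of the rows of $M$ and the columns of $A$, brings $M$ to the form

$$\left[\begin{array}{cc|cc}B_1&0&A_1&0\\0&B_2&0&A_2\end{array}\right],$$

where $B_i$ has $d_i$ columns and $A_i$ has $n_i$ columns. Empty blocks are allowed.

**Definition 2.2 (Obstructed problems).** *A problem is obstructed if it has a splitting with $d_1\ge1$, $n_2\ge1$, and*

$$\lambda_{d_1}(C|_{\mathcal L_1})>\lambda_{d_2+1}(C|_{\mathcal L_2}),\qquad\text{i.e.,}\qquad\sigma_{n_1+1}([B_1|A_1])>\sigma_{n_2}([B_2|A_2]).$$

*The set of obstructed problems of the given dimensions is denoted by $\mathscr O$, and $\operatorname{dist}(M,\mathscr O)$ is the distance to it in the 2-norm.*

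For $d=1$ this is the condition of Paige and Strakoš. For $d>1$ it formalizes the mechanism behind the composed examples in [6, 8].

**Lemma 2.3.** *An obstructed problem has no TLS solution. Moreover, every $M$ satisfies*

$$\kappa(M)\ge\frac1{2\operatorname{dist}(M,\mathscr O)}.\tag{2.2}$$

*Proof.* Consider an obstructed problem and let $\tau=\lambda_d(C)$. If $\tau<\lambda_{d_1}(C|_{\mathcal L_1})$, then $\dim(\mathcal E_{\le\tau}\cap\mathcal L_1)<d_1$, so the heads of $\mathcal E_{\le\tau}$ do not span $\mathbb R^d$. Otherwise $\dim(\mathcal E_{<\tau}\cap\mathcal L_2)>d_2$, so $\mathcal E_{<\tau}$ contains a nonzero vector with zero head. In either case Lemma 2.1 excludes a solution.

For (2.2), let $M$ be regular and put $\delta=\sigma_n-\sigma_{n+1}$. Suppose that $\|\widetilde M-M\|=\eta<1/(2\kappa(M))$. Then $2\eta<\delta$, so $\widetilde M$ also has a gap at position $n$. By Wedin's theorem [17], the projectors onto the last $d$ right singular vectors satisfy

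$$\|\widetilde P-P\|\le\frac{\eta}{\delta-\eta}<\sigma_{\min}(V_{12}).$$

Thus $\widetilde P(y,0)\ne0$ for all $y\neq0$. Hence $\widetilde M$ is regular and lies outside $\mathscr O$. □

Theorems 4.1 and 5.1 give converses, for most scalings, to the two parts of this lemma.

## 3. Problems that do not split

### 3.1. Components of a problem

Section 5 requires limits with $n\to\infty$. In this section, therefore,

$$C=\begin{bmatrix}C_{11}&C_{21}^T\\C_{21}&C_{22}\end{bmatrix}$$

is any bounded, self-adjoint, positive semidefinite operator on $\mathbb R^d\oplus\mathcal W$, where $\mathcal W$ is a real separable Hilbert space. We put $C(\gamma)=DCD$ with $D=\operatorname{diag}(\Gamma,I)$.

Let $\omega$ be the infimum of the essential spectrum, with $\omega=\infty$ in finite dimensions. It is the same for $C_{22}$ and all $C(\gamma)$, by invariance under finite-rank perturbations. Define $\lambda_j(C)$ as the infimum, over all $j$-dimensional subspaces, of the maximal Rayleigh quotient. Thus $\lambda_j=\infty$ if $j$ exceeds the dimension.

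By the min-max principle [13, Theorem XIII.1], $\lambda_j\le\omega$, and the values $\lambda_j<\omega$ list the spectrum below $\omega$ with multiplicities. Regularity is defined as in Section 2. It is an open condition in the operator norm.

Put $c_i=C_{21}e_i$. Call two distinct indices $i,j\le d$ *adjacent* if

$$(C_{11})_{ij}\ne0\qquad\text{or}\qquad\langle c_i,C_{22}^kc_j\rangle\ne0\ \text{ for some }k\ge0.$$

For $C=M^TM$ this means that $b_i^T(AA^T)^kb_j\ne0$ for some $k\in\{0,\dots,n\}$. For each connected component $I$ of the resulting graph, put

$$\mathcal L_I=\operatorname{span}\{e_i:i\in I\}\oplus\overline{\operatorname{span}}\{C_{22}^kc_i:i\in I,\ k\ge0\}.$$

Let $\mathcal L_0\subset\mathcal W$ be the orthogonal complement of their sum. By the definition of adjacency, these subspaces are mutually orthogonal and invariant under every $C(\gamma)$. They are unchanged if $C$ is replaced by $C(\gamma)$.

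We call $C$ *reduced* if $\mathcal L_0=\{0\}$, and *connected* if the graph is connected. Each *component* $C_I=C|_{\mathcal L_I}$ is reduced and connected, has $|I|$ right-hand sides, and satisfies $C(\gamma)|_{\mathcal L_I}=C_I(\gamma_I)$.

A core problem in the sense of [7] is reduced, since otherwise a further block $A_{22}$ could be removed. An irreducible core problem is also connected.

If $(0,w)$ is an eigenvector of $C(\gamma)$, then $w$ is an eigenvector of $C_{22}$ orthogonal to all $c_i$, so $w\in\mathcal L_0$. Consequently, *for reduced $C$, every eigenvector of $C(\gamma)$ has a nonzero head.*

### 3.2. Eigenvectors under scaling

Put $S=\Gamma^{-2}=\operatorname{diag}(s_1,\dots,s_d)$. The change of variables $\gamma\mapsto s$ preserves null sets. With $Dv=(y,w)$, the equation $C(\gamma)v=\lambda v$ becomes

$$C\begin{bmatrix}y\\w\end{bmatrix}=\lambda\begin{bmatrix}Sy\\w\end{bmatrix}.\tag{3.1}$$

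**Lemma 3.1.** *Let $C$ be reduced and connected.*

(i) *A fixed $\lambda\in(0,\omega)$ is an eigenvalue of $C(\gamma)$ only for a null set of $\gamma$.*

(ii) *There is a null set $Z$ such that, for $\gamma\notin Z$, every eigenvalue of $C(\gamma)$ in $(0,\omega)$ is simple, lies outside the spectrum of $C_{22}$, and has an eigenvector whose head has no zero entry.*

*Proof.* (i) Fix $S$. Suppose that (3.1) has nonzero solutions with heads $y$ and $y'$ for the matrices $tS$ and $t'S$, where $t\ne t'$. Symmetry of $C$ gives $\lambda(t-t')y^TSy'=0$. The heads are nonzero, so there are at most $d$ such values $t$. The set of $s$ in question is relatively closed and meets each ray from the origin in finitely many points. Hence it is null.

(ii) The spectrum of $C_{22}$ below $\omega$ is countable. By (i), after excluding a null set of $\gamma$, we need only consider eigenvalues in the open set $\Lambda=(0,\omega)\setminus\operatorname{spec}(C_{22})$. For these, (3.1) gives

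$$F(\lambda)y=\lambda Sy,\qquad F(\lambda)\equiv C_{11}+C_{21}^T(\lambda I-C_{22})^{-1}C_{21}.\tag{3.2}$$

The function $F$ is analytic on the connected set $\mathbb C\setminus\operatorname{spec}(C_{22})$. Its expansion at infinity shows that $F_{li}\not\equiv0$ if $l$ and $i$ are adjacent.

Suppose that the support $J$ of $y$ is a proper subset of $\{1,\dots,d\}$. It is nonempty, so there are adjacent indices $i\in J$ and $l\notin J$. Normalize $y_i=1$. The pair $(\lambda,y)$ belongs to

$$\mathcal D_J=\{(\lambda,y):\lambda\in\Lambda,\ \operatorname{supp}y=J,\ y_i=1\},$$

which we regard as an open subset of $\mathbb R^{|J|}$. By (3.2),

$$(F(\lambda)y)_l=0,\qquad s_h=\frac{(F(\lambda)y)_h}{\lambda y_h}\quad(h\in J).\tag{3.3}$$

For all but countably many $\lambda$ we have $F_{li}(\lambda)\ne0$. For these $\lambda$, the first equation confines $y$ to the zero set of a nonzero affine function. That equation therefore defines a null subset of $\mathcal D_J$.

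The remaining equations define a smooth map $\mathcal D_J\to\mathbb R^{|J|}$, and such a map takes null sets to null sets. Thus $(s_h)_{h\in J}$ lies in a null subset of $\mathbb R^{|J|}$, and $s$ lies in a null subset of $\mathbb R^d$. There are only finitely many sets $J$.

Finally, a multiple eigenvalue would have an eigenvector with first entry zero. □

### 3.3. Existence and uniqueness of the solution

Lemma 3.1 concerns single eigenvectors, whereas regularity requires $d$ heads to be linearly independent. The link is that almost every line parallel to a coordinate axis contains no crossing of eigenvalues in $(0,\omega)$ at all. Regularity can be continued along these lines.

**Theorem 3.2.** *Let $C$ be reduced and connected. Then $C(\gamma)$ is regular for almost every $\gamma$ in*

$$\Omega=\{\gamma\in(0,\infty)^d:\lambda_d(C(\gamma))<\omega\}.$$

*In finite dimensions, $\Omega=(0,\infty)^d$.*

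*Proof.* We may assume that $\mathcal W\ne\{0\}$ and $\Omega\neq\emptyset$, so that $\omega>0$.

*Small weights.* If $0$ belonged to the spectrum of $C_{22}$, it would be an eigenvalue. By semidefiniteness, $C$ would then have a null vector with zero head. Hence $\mu\equiv\min\operatorname{spec}(C_{22})>0$. Every subspace of dimension $d+1$ meets $\mathcal W$ nontrivially, so

$$\lambda_{d+1}(C(\gamma))\ge\mu\qquad\text{for all }\gamma.\tag{3.4}$$

As $\gamma\to0$, the operator $C(\gamma)$ tends in norm to the regular operator $0\oplus C_{22}$. Thus $C(\gamma)$ is regular on some cube $(0,\eta)^d$.

*One weight varying.* Call a set on which $\gamma_j$ runs over $(0,\infty)$, with the other weights fixed, a *$j$-line*. Call it *good* if it is not contained in the set $Z$ of Lemma 3.1. Almost every $j$-line is good.

If (3.1) holds with $y_j=0$, then it holds for every value of $s_j$. Hence no point of a good $j$-line has an eigenvalue in $(0,\omega)$ with an eigenvector whose $j$th entry vanishes. In particular, all eigenvalues in $(0,\omega)$ are simple along the entire line.

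By (3.1) and the min-max principle, $\lambda_d(C(\gamma))$ is continuous and nondecreasing in $\gamma_j$. A good $j$-line therefore meets $\Omega$ in the empty set or in an interval $0<\gamma_j<c$, where $c\le\infty$. On this interval $\lambda_d<\lambda_{d+1}$, since by (3.4) equality would give a multiple eigenvalue in $(0,\omega)$.

The spectral projector for the $d$ lowest eigenvalues is consequently real analytic on the interval [10, Chapter VII]. So is the determinant of its leading $d\times d$ block, which equals $(\det V_{12})^2$. Hence either the interval has no regular point, or all but countably many of its points are regular.

*Induction.* Let $N_j$ be the measurable set of nonregular $\gamma\in\Omega$ with $\gamma_1,\dots,\gamma_j<\eta$. Then $N_d=\emptyset$.

Suppose that $N_j$ is null. Almost every $j$-line with $\gamma_1,\dots,\gamma_{j-1}<\eta$ is good and meets $N_j$ in a set of length zero. If such a line meets $\Omega$, it contains a regular point with $\gamma_j<\min\{\eta,c\}$. It therefore meets $N_{j-1}$ in a countable set. By Fubini's theorem, $N_{j-1}$ is null. After $d$ steps we find that $N_0$ is null. □

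This gives the counterpart of the Paige–Strakoš theorem.

**Corollary 3.3.** *Let $[B|A]$ be reduced, for example a core problem.*

(i) *If it is also connected, for example irreducible, then $[B\Gamma|A]$ has a unique TLS solution for almost every $\gamma$. Moreover, for almost every $\gamma$ its nonzero singular values are simple and differ from those of $A$, and the first $d$ entries of each corresponding right singular vector are nonzero.*

(ii) *Whether or not it is connected, $[BT|A]$ has a unique TLS solution for almost every $T\in\mathbb R^{d\times d}$.*

*Proof.* Part (i) follows from Lemma 3.1 and Theorem 3.2.

For (ii), note that $B\ne0$. For almost every $T$, the matrix $T$ is nonsingular and $T^TB^TBT$ has no zero entry. Then $[BT|A]$ is reduced and connected, so $[BT\Gamma|A]$ is regular for almost every $\gamma$. By Fubini's theorem there is one $\Gamma$ for which this holds for almost every $T$. The substitution $T\mapsto T\Gamma$ completes the proof. □

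## 4. Classification for almost all scalings

Let $C=M^TM$ be arbitrary. For given $\gamma$, define

$$\beta_I=\lambda_{|I|}(C_I(\gamma_I)),\qquad\alpha_I=\lambda_{|I|+1}(C_I(\gamma_I)),\qquad\alpha_0=\lambda_1(C|_{\mathcal L_0}),$$

$$\beta=\max_I\beta_I,\qquad\alpha=\min\{\alpha_0,\min_I\alpha_I\}.$$

Thus $\beta$ is the largest squared singular value discarded when each block is treated separately, and $\alpha$ is the smallest one kept.

If all components are regular, their TLS solutions can be assembled into a block diagonal matrix, with zero rows for $\mathcal L_0$. Written in the original coordinates, this is the *componentwise solution* $X_{\mathrm c}$.

**Theorem 4.1.** *Let (1.1) be incompatible. For almost every $\gamma$, all components of $M(\gamma)$ are regular and exactly one of the following holds:*

(i) *$\beta<\alpha$, the problem $M(\gamma)$ is regular, and $X_{\mathrm c}$ is its unique TLS solution;*

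(ii) *$\beta>\alpha$, and $M(\gamma)$ is obstructed, belongs to $\mathscr S$, and has no TLS solution.*

*Proof.* By Theorem 3.2 and Lemma 3.1(ii), for almost every $\gamma$ all components are regular and their positive eigenvalues are simple. Different components depend on disjoint sets of weights, and the block on $\mathcal L_0$ depends on none. By Lemma 3.1(i) and Fubini's theorem, we may also assume that no two blocks share a positive eigenvalue.

If $\beta=0$, regularity of the components would give $d$ null vectors of $M(\gamma)$ with independent heads, and the problem would be compatible. So $\beta>0$. Since $\beta_I<\alpha_I$ for every $I$, it follows that $\alpha\ne\beta$.

If $\beta<\alpha$, the $d$ lowest eigenvectors of $C(\gamma)$ consist of the $|I|$ lowest eigenvectors of each component. This proves (i).

Let $\beta>\alpha$, and choose $\theta\in(\alpha,\beta)$ that is not an eigenvalue. Let $\mathcal L_2$ be the sum of the blocks with $\alpha_I<\theta$, including $\mathcal L_0$ if $\alpha_0<\theta$. Let $\mathcal L_1$ be the sum of the others.

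Each block in $\mathcal L_2$ has more eigenvalues below $\theta$ than right-hand sides. Each block in $\mathcal L_1$ has at most as many, and the component attaining $\beta$ has fewer. Therefore

$$\lambda_{d_2+1}(C(\gamma)|_{\mathcal L_2})<\theta<\lambda_{d_1}(C(\gamma)|_{\mathcal L_1}),$$

and $M(\gamma)$ is obstructed.

Finally, let $J$ be the unique component with $\beta_J=\beta$. It has $|J|-1$ eigenvalues below $\beta$. Every other component $I$ has at least $|I|$, and a block attaining $\alpha$ contributes an additional one. Hence $\tau\equiv\lambda_d(C(\gamma))<\beta$. It follows that $\dim(\mathcal E_{\le\tau}\cap\mathcal L_J)<|J|$, so $M(\gamma)\in\mathscr S$. □

In particular, for any fixed incompatible data, the sets $\mathscr F_2$ and $\mathscr F_3$, and nonuniqueness within $\mathscr F_1$, occur only for a null set of scalings.

## 5. Conditioning, uniformly in the size of $A$

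By (2.2), a problem close to $\mathscr O$ is badly conditioned. For most scalings, this is the only way in which $\kappa$ can become arbitrarily large.

**Theorem 5.1.** *For every $d\ge1$ and $\varepsilon>0$ there is a finite constant $K(d,\varepsilon)$ with the following property. For all $n\ge1$, $m\ge n+d$, and $M=[B|A]\in\mathbb R^{m\times(d+n)}$ with $\|M\|\le1$, the set*

$$\{\gamma\in(0,1]^d:\ \operatorname{dist}(M(\gamma),\mathscr O)\ge\varepsilon\ \text{ and }\ \kappa(M(\gamma))>K(d,\varepsilon)\}$$

*has measure at most $\varepsilon$.*

We first show how an approximate splitting yields a nearby obstructed problem.

**Lemma 5.2.** *Let $C=M^TM$ with $m\ge n+d$. Let $\Pi$ be an orthogonal projector that fixes $d_2$ of the vectors $e_1,\dots,e_d$ and annihilates the others. Let $C^{(2)}$ be the compression of $C$ to $\mathcal R(\Pi)$. Suppose that, for some $\tau$ and $\eta>0$,*

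$$\|C\Pi-\Pi C\|\le\eta,\qquad\lambda_d(C)\ge\tau-\eta,\qquad\lambda_{d_2+1}(C^{(2)})\le\tau+\eta.$$

*If $d_2\ge1$, suppose also that $\lambda_{d_2}(C^{(2)})<\tau-2\eta$. Then $\operatorname{dist}(M,\mathscr O)\le\sqrt{5\eta}$.*

*Proof.* Let $C^{(1)}$ be the compression of $C$ to the null space of $\Pi$. Then

$$\|C-C^{(1)}\oplus C^{(2)}\|=\|C\Pi-\Pi C\|\le\eta.$$

So $C^{(1)}\oplus C^{(2)}$ has fewer than $d$ eigenvalues below $\tau-2\eta$, and at least $d_2$ of them belong to $C^{(2)}$. Hence $d_1\equiv d-d_2\ge1$ and $\lambda_{d_1}(C^{(1)})\ge\tau-2\eta$.

The positive semidefinite matrix $\widetilde C=(C^{(1)}+4\eta I)\oplus C^{(2)}$ therefore satisfies Definition 2.2, and $\|C-\widetilde C\|\le5\eta$. Write $M=UC^{1/2}$ with $U^TU=I$. Then $\widetilde M=U\widetilde C^{1/2}\in\mathscr O$. The claim follows from $\|C^{1/2}-\widetilde C^{1/2}\|\le\|C-\widetilde C\|^{1/2}$; see [2, Theorem X.1.1]. □

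*Proof of Theorem 5.1.* Suppose that the theorem fails for some $d$ and $\varepsilon$. Then there are matrices $M_k=[B_k|A_k]$, with $\|M_k\|\le1$ and $n_k$ columns in $A_k$, and sets $T_k\subset(0,1]^d$ of measure greater than $\varepsilon$, such that

$$\operatorname{dist}(M_k(\gamma),\mathscr O)\ge\varepsilon,\qquad\kappa(M_k(\gamma))>k\qquad(\gamma\in T_k).\tag{5.1}$$

We pass to subsequences without changing the notation.

*Step 1: a limit operator.* Orthogonal transformations of the columns of $A_k$ do not affect (5.1). By Householder reduction in the last $n_k$ coordinates, we may assume that $C_k=M_k^TM_k$ has $(C_k)_{ij}=0$ for $|i-j|>d$.

We may also assume that either $n_k$ is constant or $n_k\to\infty$. In the second case, extend $C_k$ to $\ell^2$ by letting it act as $2I$ on the remaining coordinates. In both cases the projector $R_k$ onto the first $d+n_k$ coordinates tends strongly to $I$.

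By a diagonal argument, the entries of $C_k$ converge. The operators are uniformly bounded and have a fixed bandwidth, so they converge strongly to a positive semidefinite operator $C$ with $\|C\|\le2$.

The set of $\gamma$ lying in infinitely many $T_k$ has measure at least $\varepsilon$. Choose such a $\gamma$ outside the null sets that Theorem 3.2 assigns to the finitely many components of $C$. Pass to a subsequence with $\gamma\in T_k$ for all $k$.

Put $H_k=C_k(\gamma)$ and $H=C(\gamma)$, so that $H_k\to H$ strongly. Below, $\omega$, $\mathcal L_0$, and $\mathcal L_I$ refer to $H$. The $d+1$ lowest eigenvalues of $H_k$ are at most $1$ and are unaffected by the extension. We may assume that the limits

$$\tau_j=\lim_k\lambda_j(H_k),\qquad j=1,\dots,d+1,$$

exist. Put $\tau=\tau_d$.

*Step 2: low eigenvectors cannot escape to infinity.* We claim that the following holds along every subsequence.

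$(*)$ *If $\lambda\le\tau$, the vectors $x_k$ are bounded, their heads tend to zero, and $(H_k-\lambda I)x_k\to0$, then $x_k\to0$.*

Otherwise we may take the $x_k$ to be unit vectors. Since $\lambda\le1$ and $H_k=2I$ on the null space of $R_k$, we have $(I-R_k)x_k\to0$. Delete this part and the head, and renormalize. This gives unit vectors $x_k\in\mathcal R(R_k)$ with zero heads and $(H_k-\lambda I)x_k\to0$. Lemma 5.2 now applies to $M_k(\gamma)$ with $\Pi=x_kx_k^T$, $d_2=0$, and $\eta=\eta_k\to0$. This contradicts (5.1) and proves $(*)$.

It follows that

$$\omega>\tau\qquad\text{and}\qquad\operatorname{spec}(H|_{\mathcal L_0})\subset(\tau,\infty).\tag{5.2}$$

Indeed, if (5.2) failed, there would be $\lambda\le\tau$ and unit vectors $z_l$, either tending weakly to zero or lying in $\mathcal L_0$, with $(H-\lambda I)z_l\to0$. Their heads tend to zero. Choosing increasing indices $k_l$ with $(H_{k_l}-H)z_l\to0$ contradicts $(*)$.

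*Step 3: the limit is not regular.* Let $v_{j,k}$ be orthonormal eigenvectors for $\lambda_j(H_k)$, $j\le d+1$. We may assume that they converge weakly to vectors $v_j$. Strong convergence of $H_k$ gives $Hv_j=\tau_jv_j$.

Whenever $\tau_j\le\tau$, property $(*)$ applies to $x_k=v_{j,k}-v_j$, so the convergence is in norm. The corresponding $v_j$ are thus orthonormal, and $\lambda_j(H)\le\tau_j$ for these $j$. The reverse inequality follows from the min-max principle and strong convergence. In particular, $\lambda_d(H)=\tau$.

If $H$ were regular, we would have $\lambda_{d+1}(H)>\tau$ and hence $\tau_{d+1}>\tau$. Also, the heads of $v_1,\dots,v_d$ would be independent. Then $\kappa(M_k(\gamma))$ would have a finite limit, contrary to (5.1). So $H$ is not regular.

*Step 4: the limit splits.* Let $\nu_I$ be the number of eigenvalues of $H_I=H|_{\mathcal L_I}$ in $[0,\tau]$. By (5.2) these numbers are finite, and $\sum_I\nu_I\ge d$.

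If $\nu_I\ge|I|$, then $\lambda_{|I|}(H_I)$ lies below the essential spectrum of $H_I$. By the choice of $\gamma$, the component $H_I$ is then regular. If $\nu_I=|I|$ held for all $I$, then $H$ would be regular. Hence $\nu_I>|I|$ for some $I$.

Let $\mathcal L$ be the sum of the spaces $\mathcal L_I$ with $\nu_I>|I|$, and let $d_2\ge1$ be the sum of the corresponding $|I|$. Each of these components satisfies $\lambda_{|I|}(H_I)<\lambda_{|I|+1}(H_I)\le\tau$. We can therefore fix $\eta>0$ such that

$$\lambda_{d_2}(H|_{\mathcal L})<\tau-2\eta,\qquad\lambda_{d_2+1}(H|_{\mathcal L})\le\tau,\qquad5\eta<\varepsilon^2.\tag{5.3}$$

*Step 5: return to finite dimensions.* We use the construction from the proof of the Weyl–von Neumann theorem [10, Chapter X]. Partition $[0,2]$ into finitely many intervals of length at most $\eta/2$, and let $P_h$ be the corresponding spectral projectors of $H$. Let $\mathcal U$ be the span of the vectors $e_i\in\mathcal L$, $i\le d$, and of the $d_2+1$ lowest eigenvectors of $H|_{\mathcal L}$. Put

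$$\mathcal V=\sum_hP_h\,\mathcal U.$$

Then $\mathcal V$ is finite dimensional and $\mathcal U\subset\mathcal V\subset\mathcal L$. The orthogonal projector $\Pi$ onto $\mathcal V$ commutes with every $P_h$. Since $H$ is within $\eta/4$ of a linear combination of the $P_h$, we get $\|H\Pi-\Pi H\|\le\eta/2$. The compression of $H$ to $\mathcal V$ has the same $d_2+1$ lowest eigenvalues as $H|_{\mathcal L}$.

Let $\Pi_k$ be the orthogonal projector onto $R_k\mathcal V$. For $i\le d$, it fixes $e_i$ if $e_i\in\mathcal L$ and annihilates $e_i$ otherwise. Because $\mathcal V$ is finite dimensional, $\Pi_k\to\Pi$ and $H_k\Pi_k\to H\Pi$ in norm. Hence the commutators converge in norm, and the eigenvalues of the compressions converge.

By (5.3), the hypotheses of Lemma 5.2 hold for $M_k(\gamma)$ and $\Pi_k$ when $k$ is large. Therefore $\operatorname{dist}(M_k(\gamma),\mathscr O)\le\sqrt{5\eta}<\varepsilon$, contradicting (5.1). □

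The weights can be kept close to one.

**Corollary 5.3.** *Let $0<\varepsilon<1$, $\|M\|\le1$, and $\operatorname{dist}(M,\mathscr O)\ge2\varepsilon$. If $\gamma$ is uniformly distributed on $[1-\varepsilon,1]^d$, then with probability at least $1-\varepsilon$ the problem $M(\gamma)$ has a unique TLS solution and $\kappa(M(\gamma))\le K(d,\varepsilon^{d+1})$.*

*Proof.* The cube has measure $\varepsilon^d$. On it, $\|M(\gamma)-M\|\le\varepsilon$, so $\operatorname{dist}(M(\gamma),\mathscr O)\ge\varepsilon$. Apply Theorem 5.1 with $\varepsilon^{d+1}$. □

## 6. A common scaling factor is not sufficient

The most direct analogue of the scaled TLS problem of [11] would multiply all of $B$ by one number. Corollary 3.3(i) is false for this family.

**Theorem 6.1.** *There is an irreducible core problem with $n=4$ and $d=5$ such that $[\rho B|A]$ has no TLS solution for any real $\rho\ge1$.*

*Proof.* We omit the appended zero rows. Choose $A\in\mathbb R^{5\times4}$ and $B\in\mathbb R^{5\times5}$ with

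$$AA^T=\begin{bmatrix}4&0&3&0&0\\0&4&0&1&0\\3&0&4&0&0\\0&1&0&4&0\\0&0&0&0&0\end{bmatrix},\qquad BB^T=\begin{bmatrix}4&0&0&-1&0\\0&4&3&0&0\\0&3&4&0&0\\-1&0&0&4&1\\0&0&0&1&5\end{bmatrix}.$$

Both $A$ and $B$ have full column rank. Let $g_1,\dots,g_5$ be the coordinate vectors of $\mathbb R^5$. The matrix $AA^T$ has the simple eigenvalues $4\pm3$, $4\pm1$, $0$, with eigenvectors $g_1\pm g_3$, $g_2\pm g_4$, $g_5$. For $a,b\in\{1,-1\}$,

$$(g_1+ag_3)^TBB^T(g_2+bg_4)=3a-b\ne0,\qquad(g_2+bg_4)^TBB^Tg_5=b\ne0.$$

Thus $AA^T$ and $BB^T$ have no nontrivial common invariant subspace. No orthogonal transformation of the rows, of the columns of $A$, and of the columns of $B$ can then decompose $[B|A]$. So it is an irreducible core problem.

Put $t=\rho^2\ge1$, $r=\sqrt{1+t^2}$, $f_1=(g_1+tg_2)/r$, and $f_2=(g_2-tg_1)/r$. In the orthonormal basis $f_1,g_3,f_2,g_4,g_5$,

$$AA^T+tBB^T-4(1+t)I=\begin{bmatrix}0&3r\\3r&0\end{bmatrix}\oplus\begin{bmatrix}0&r&0\\r&0&t\\0&t&t-4\end{bmatrix}.$$

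Since $r>t$ and $3r>4$, adding $3rI$ to the second block makes it strictly diagonally dominant with positive diagonal. Hence the smallest eigenvalue $-3r$ is simple, and its eigenvector $f_1-g_3$ is orthogonal to $g_5$.

It follows that $\sigma_4>\sigma_5$ and that $[\rho B|A]^Tg_5=(\rho B^Tg_5,0)$ lies in the span of the four leading right singular vectors. The nonzero vector $B^Tg_5$ is therefore orthogonal to the heads of the other five. The problem belongs to $\mathscr S$. □

The problems admitting a splitting into two nonzero subspaces form a closed set, so this example has positive distance from $\mathscr O$. The exceptional sets in Theorems 4.1 and 5.1 therefore cannot be omitted.

## 7. Relationship to the classical TLS algorithm

The classical algorithm [15], [5, Algorithm 1] returns $X=-ZY^\dagger$. Here the columns of $\left[\begin{smallmatrix}Y\\Z\end{smallmatrix}\right]$ are an orthonormal basis of $\mathcal E_{\le\theta}$, and $\theta$ is the smallest eigenvalue for which the matrix $Y$ of heads has rank $d$.

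**Corollary 7.1.** *Let (1.1) be incompatible. For almost every $\gamma$, the classical algorithm applied to $M(\gamma)$ returns $X_{\mathrm c}$ if and only if $\beta<\min_I\alpha_I$.*

*Proof.* The components are regular, so $\theta=\beta$. Using only the $|I|$ lowest eigenvectors of each component in the formula $-ZY^\dagger$ gives $X_{\mathrm c}$. Additional eigenvectors from $\mathcal L_0$ have zero heads and do not change the result. An additional eigenvector from a component has a nonzero head, so it changes $I+X^TX=(YY^T)^{-1}$. Such an eigenvector is included exactly when $\alpha_I\le\beta$ for some $I$. □

For almost every scaling, then, the discrepancy arises because one component forces a truncation in another. The next formula avoids this without computing the components, and it applies to exceptional scalings too. Its proof uses Jacobi's representation of weighted least squares solutions, see [1]. The limit is a layered least squares solution in the sense of [16].

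**Theorem 7.2.** *For arbitrary $A$ and $B$, the limit*

$$X_\infty=\lim_{k\to\infty}X_k,\qquad X_k\equiv\big((C^k)_{22}\big)^\dagger(C^k)_{21},\qquad C=M^TM,$$

*exists. It is a TLS solution whenever one exists, and it equals $X_{\mathrm c}$ whenever all components are regular.*

*Proof.* First let $A$ have full column rank, so that $(C^k)_{22}$ is positive definite. Let $v_j=(y_j,w_j)$ be an orthonormal eigenbasis of $C$. Then $X_k$ is the least squares solution of the equations $w_j^TX\approx y_j^T$ with weights $\lambda_j^k$.

Cramer's rule and the Cauchy–Binet formula express $X_k$ as a convex combination of matrices $X_J$, with weights proportional to

$$\det([w_j]_{j\in J})^2\prod_{j\in J}\lambda_j^k.$$

Here $J$ runs over the $n$-element sets for which the determinant is nonzero, and $\mathcal N_{X_J}=\operatorname{span}\{v_j:j\notin J\}$. The limit therefore exists. It is a convex combination of those $X_J$ for which $\prod_{j\in J}\lambda_j$ takes its largest value, which is positive.

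Suppose that a TLS solution $X$ exists. By Lemma 2.1, the eigenbasis can be chosen so that $\mathcal N_X=\operatorname{span}\{v_1,\dots,v_d\}$. The set $\{d+1,\dots,d+n\}$ is then admissible. So every maximizing $J$ carries the $n$ largest eigenvalues, and its $X_J$ is a TLS solution.

The conditions of Lemma 2.1 are linear equations for $X$: they say that $\mathcal N_X\perp\mathcal E_{>\tau}$ and that $Xy=-w$ for $(y,w)\in\mathcal E_{<\tau}$. Hence the TLS solutions form an affine set, which contains $X_\infty$.

Each $X_k$ is block diagonal with respect to any splitting. If $A$ is rank deficient, we split off its null space, on which the block of $X_k$ is zero, and convergence follows. If such a problem is incompatible, this splitting shows that it is obstructed. If it is compatible, then $X_k=A^\dagger B$ is an exact solution.

The last assertion follows by applying the result to each component. □

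In particular, $X_\infty$ is a TLS solution for every problem in $\mathscr F_2$, where the classical algorithm does not return one [5].

## 8. Conclusions

For one right-hand side, a TLS solution fails to exist only when the data split with a conflicting order of singular values. We have shown that the same holds for any incompatible problem with multiple right-hand sides, for almost every choice of their individual weights. Irreducible core problems are uniquely solvable for almost every such choice. For fixed $d$, the explanation extends to severe ill-conditioning at most weights, uniformly in $m$ and $n$. A common weight for all right-hand sides is not enough.

The constant $K(d,\varepsilon)$ comes from a compactness argument, and we have no estimate of it. Determining its growth remains open.

## REFERENCES

[1] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

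[2] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[3] J. P. Corfmat and A. S. Morse, *Decentralized control of linear multivariable systems*, Automatica, 12 (1976), pp. 479–495.

[4] G. H. Golub and C. F. Van Loan, *An analysis of the total least squares problem*, SIAM J. Numer. Anal., 17 (1980), pp. 883–893.

[5] I. Hnětynková, M. Plešinger, D. M. Sima, Z. Strakoš, and S. Van Huffel, *The total least squares problem in $AX\approx B$: A new classification with the relationship to the classical works*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 748–770.

[6] I. Hnětynková, M. Plešinger, and D. M. Sima, *Solvability of the core problem with multiple right-hand sides in the TLS sense*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 861–876.

[7] I. Hnětynková, M. Plešinger, and Z. Strakoš, *The core problem within a linear approximation problem $AX\approx B$ with multiple right-hand sides*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 917–931.

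[8] I. Hnětynková, M. Plešinger, and J. Žáková, *Solvability classes for core problems in matrix total least squares minimization*, Appl. Math., 64 (2019), pp. 103–128.

[9] V. Jakšić and Y. Last, *Simplicity of singular spectrum in Anderson-type Hamiltonians*, Duke Math. J., 133 (2006), pp. 185–204.

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[11] C. C. Paige and Z. Strakoš, *Scaled total least squares fundamentals*, Numer. Math., 91 (2002), pp. 117–146.

[12] C. C. Paige and Z. Strakoš, *Core problems in linear algebraic systems*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 861–875.

[13] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, New York, 1978.

[14] B. Simon, *Cyclic vectors in the Anderson model*, Rev. Math. Phys., 6 (1994), pp. 1183–1185.

[15] S. Van Huffel and J. Vandewalle, *The Total Least Squares Problem: Computational Aspects and Analysis*, SIAM, Philadelphia, 1991.

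[16] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming, 74 (1996), pp. 79–120.

[17] P.-Å. Wedin, *Perturbation bounds in connection with singular value decomposition*, BIT, 12 (1972), pp. 99–111.

[18] S. Yu, B. Carpentieri, and Y.-F. Jing, *Unitary-invariant decomposition of reducible total least squares core problems*, arXiv:2605.08091, 2026.
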